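\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\prop}{\mathsf{Prop}}
\newcommand{\Sz}{\mathsf{Sz}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Neg}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ex}[1]{\langle #1\rangle}
\DeclareMathOperator{\lX}{\mathbf{X}}
\DeclareMathOperator{\lF}{\mathbf{F}}
\DeclareMathOperator{\lG}{\mathbf{G}}
\newcommand{\lU}{\mathbin{\mathbf{U}}}
\newcommand{\lR}{\mathbin{\mathbf{R}}}
\newcommand{\lW}{\mathbin{\mathbf{W}}}
\newcommand{\lM}{\mathbin{\mathbf{M}}}

\title{A Short Proof that Learning Temporal Properties is $\NP$-hard}
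\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Linear Temporal Logic (LTL)~\cite{Pnueli77} and Computation Tree Logic (CTL)~\cite{CE81} are standard languages for stating how a system should behave over time. Good specifications are difficult to write, so one would like to infer them from behaviors that have been marked as good or bad. The associated decision problem asks whether some formula with at most $B$ distinct sub-formulae holds on all the positive examples and on none of the negative ones.

Bordais, Neider and Roy~\cite{BNR23} proved that this problem is $\NP$-hard for both logics. They reduce from satisfiability and analyze a small separating formula in stages. They remove its temporal operators, show that it reads each proposition once, and then show by an induction over the connectives that it implies a suitable disjunction. A second reduction gives the result for CTL.

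Independently, and continuing the work of Fijalkow and Lagarde~\cite{FL21}, Mascle, Fijalkow and Lagarde~\cite[Theorem~2]{MFL} gave a short reduction from hitting set, in which the hitting set is read off the letters that occur in the formula. Their setting is different: words are finite, there is no negation or until, and the size is that of the syntax tree, so sub-formulae cannot be shared. Bordais, Neider and Roy~\cite{BNR24,BNR25} later adapted this reduction to their own setting, and this is the simplest earlier proof that we know of. It consists of two auxiliary lemmas, the reduction for LTL, and a transfer from LTL to CTL. They also showed that any one of fourteen binary operators suffices for hardness, by treating five groups of operators separately.

This note simplifies the proofs of both results. In Section~\ref{sec:main} we prove the theorem of~\cite{BNR23} for LTL and CTL at once. The hard direction takes a few lines. It never rewrites or translates a formula and has no case distinction over operators, and a single inequality accounts for shared sub-formulae. In Section~\ref{sec:all}, which is not needed for that theorem, one reduction from exact cover replaces the five cases of~\cite[Section~3.2]{BNR24} and the transfer to CTL of~\cite[Section~3.3]{BNR24}. Those sections together take more than fifteen pages.

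Several ingredients are borrowed. The reduction in Section~\ref{sec:main} is the hitting set reduction of~\cite{MFL,BNR24}, specialized to graphs, and for Boolean conjunctions the idea goes back at least to Haussler~\cite{Haussler88}. Versions of both items of Lemma~\ref{lem:key} appear in~\cite{BNR23} with longer proofs. Our proof of the first item is the textbook count showing that a circuit of fan-in two that depends on $n$ inputs has at least $n-1$ gates (see~\cite{Wegener87}). Related covering arguments occur in circuit minimization~\cite{ILO20}, and ten Cate~\cite{tenCate26} studies the fitting of propositional formulae over restricted sets of connectives. Thus Section~\ref{sec:main} contributes a shorter verification of a known reduction, while the reduction in Section~\ref{sec:all} is, to our knowledge, new.

\section{LTL and CTL learning}

We use the setting of~\cite{BNR23}. Given a finite set $\prop$ of propositions, a \emph{letter} is a subset of $\prop$.

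\subsection{LTL: syntax and semantics}

\paragraph{Syntax.}
LTL-formulae are built from propositions with the Boolean operators $\neg,\wedge,\vee,\Rightarrow,\Leftrightarrow$, the unary temporal operators $\lX,\lF,\lG$, and the binary temporal operators $\lU,\lR,\lW,\lM$.

\paragraph{Semantics.}
An \emph{example} for LTL is an ultimately periodic word $w=u\cdot v^\omega$, where $u$ and $v$ are finite sequences of letters and $v$ is non-empty. Its size is $|u|+|v|$, and its \emph{points} are the positions $0,1,2,\ldots$ A proposition holds at $i$ if it belongs to the letter at position $i$, and the Boolean operators have their usual meaning. Further:
\begin{itemize}
\item $\lX\varphi$ holds at $i$ if $\varphi$ holds at $i+1$;
\item $\lF\varphi$ (resp.\ $\lG\varphi$) holds at $i$ if $\varphi$ holds at some (resp.\ every) $j\geq i$;
\item $\varphi\lU\psi$ holds at $i$ if $\psi$ holds at some $j\geq i$ and $\varphi$ holds at $i,\ldots,j-1$;
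\item $\varphi\lR\psi$, $\varphi\lW\psi$ and $\varphi\lM\psi$ have the same meaning as $\neg(\neg\varphi\lU\neg\psi)$, $(\varphi\lU\psi)\vee\lG\varphi$ and $(\varphi\lR\psi)\wedge\lF\varphi$, respectively.
\end{itemize}
The word $w$ \emph{satisfies} $\varphi$ if $\varphi$ holds at position $0$.

\subsection{CTL: syntax and semantics}

\paragraph{Syntax.}
CTL-formulae are built in the same way, except that each temporal operator carries a path quantifier $\mathbf{E}$ or $\mathbf{A}$. The pair counts as one operator, as in $\mathbf{A}\lF\varphi$ or $\mathbf{E}(\varphi\lU\psi)$.

\paragraph{Semantics.}
An \emph{example} for CTL is a Kripke structure. This is a finite directed graph of states, some of them initial, in which every state has a successor and is labeled with a letter. Its \emph{points} are its states, and its size is their number. Propositions and Boolean operators are evaluated at a state as above. A formula headed by $\mathbf{E}$ (resp.\ $\mathbf{A}$) holds at a state if the condition given above for its temporal operator is met at the start of some (resp.\ every) infinite path from that state, the operands being evaluated at the states of the path. The structure \emph{satisfies} $\varphi$ if $\varphi$ holds at all its initial states.

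\subsection{Decision problems}

In both logics, a formula is either a proposition or \emph{compound}, that is, an operator applied to one or two \emph{operands}. The sub-formulae of $\varphi$ are $\varphi$ itself and the sub-formulae of its operands. We write $\Sz(\varphi)$ for the number of distinct sub-formulae of $\varphi$, and $\prop(\varphi)$ for the set of those that are propositions.

\begin{definition}
For $\mathsf{L}\in\{\LTL,\CTL\}$, the problem $\mathsf{L}_\Learn$ is the following.
\begin{itemize}
\item Input: a set $\prop$, finite sets $\Pos$ and $\Neg$ of examples for $\mathsf{L}$, and a bound $B$ in unary.
\item Question: is there an $\mathsf{L}$-formula $\varphi$ with $\Sz(\varphi)\leq B$ that is \emph{separating}, i.e.\ satisfied by every example in $\Pos$ and by no example in $\Neg$?
\end{itemize}
\end{definition}

\section{LTL and CTL learning are $\NP$-hard}\label{sec:main}

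Here is the main result of~\cite{BNR23}.

\begin{theorem}\label{thm:main}
Both $\LTL_\Learn$ and $\CTL_\Learn$ are $\NP$-hard, even when all examples have size~$1$.
\end{theorem}

We reduce from vertex cover, which is $\NP$-hard~\cite{Karp72}: given a graph $G=(V,E)$ and an integer $1\leq k\leq|V|$, is there a set of at most $k$ vertices that meets every edge?

\begin{definition}\label{def:main}
For a letter $\alpha$, let $\ex{\alpha}$ be the word $\alpha^\omega$ in the case of LTL. In the case of CTL, let it be the Kripke structure with a single state, which is initial, has a loop and is labeled $\alpha$. Viewing each edge as a set of two vertices, we map $(G,k)$ to the instance
\[
\prop:=V,\qquad \Pos:=\{\ex{e}\mid e\in E\},\qquad \Neg:=\{\ex{\emptyset}\},\qquad B:=2k-1.
\]
\end{definition}

\begin{example}
For the triangle on $\{p,q,r\}$ and $k=2$, the positive words are $\{p,q\}^\omega$, $\{q,r\}^\omega$ and $\{p,r\}^\omega$, the negative word is $\emptyset^\omega$, and $B=3$. The formula $p\vee q$ is a solution.
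\end{example}

\subsection{The easy direction}

\begin{lemma}\label{lem:easy}
If $G$ has a vertex cover of size at most $k$, then there is a separating formula of size~$B$.
\end{lemma}
\begin{proof}
Enlarge the cover to exactly $k$ vertices $v_1,\ldots,v_k$. The formula $v_1\vee\cdots\vee v_k$ belongs to both logics and has size $2k-1$. Every $\ex{e}$ satisfies it, and $\ex{\emptyset}$ does not.
\end{proof}

\subsection{The hard direction}

\begin{lemma}\label{lem:hard}
If $\varphi$ is separating and $\Sz(\varphi)\leq B$, then $\prop(\varphi)$ is a vertex cover of size at most~$k$.
\end{lemma}

We use two facts about arbitrary formulae.

\begin{lemma}\label{lem:key}
Let $\varphi$ be a formula of either logic.
\begin{enumerate}
\item We have $2|\prop(\varphi)|-1\leq\Sz(\varphi)$.
\item Consider two words, or two Kripke structures that differ only in their labels. If exactly one of them satisfies $\varphi$, then some $p\in\prop(\varphi)$ does not hold at the same points in both.
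\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $s:=\Sz(\varphi)$ and $h:=|\prop(\varphi)|$. Each of the $s-1$ sub-formulae other than $\varphi$ is an operand of one of the $s-h$ compound sub-formulae, and each of these has at most two operands. Hence $s-1\leq 2(s-h)$, that is, $2h-1\leq s$.

2. Take a smallest sub-formula that does not hold at the same points in both examples. There is one, since $\varphi$ has this property. It is not compound, because the points where a compound formula holds are determined, without reference to the labels, by the points where its operands hold. So it is a proposition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Item~1 gives $|\prop(\varphi)|\leq k$. For each edge $e$, item~2 applied to $\ex{e}$ and $\ex{\emptyset}$ shows that $\prop(\varphi)$ meets $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $B<2|V|$, the instance of Definition~\ref{def:main} can be written down in polynomial time. By Lemmas~\ref{lem:easy} and~\ref{lem:hard}, it is positive exactly when $(G,k)$ is.
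\end{proof}

\subsection{Discussion}

The proof also covers the other variants listed in~\cite[Section~3.3]{BNR23}.
\begin{itemize}
\item One may ask for size exactly $B$, since Lemma~\ref{lem:easy} provides that size.
\item One may change the unary operators or remove binary ones, as long as $\vee$ or $\lW$ remains. Indeed, $\lW$ acts as $\vee$ on examples of size $1$, and Lemma~\ref{lem:key} holds for any operators with one or two operands whose meaning is given in terms of the points where the operands hold.
\end{itemize}

The brevity does not come from starting at vertex cover. The reduction of~\cite{BNR23} starts from a CNF formula on $m$ variables and takes the $2m$ literals as propositions. Its positive examples are the $\ex{C}$ where $C$ is a clause or a pair $\{x,\bar x\}$, its negative example is $\ex{\emptyset}$, and $B=2m-1$. By Lemma~\ref{lem:key}, a solution contains at most $m$ literals, and these meet each of the $m$ pairs and each clause. They therefore form a satisfying valuation, which is the conclusion of~\cite[Section~3.2]{BNR23}.

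\section{Learning with any binary operator is $\NP$-hard}\label{sec:all}

We now treat fragments that may lack $\vee$ and $\lW$. By a \emph{binary operator} we mean one of the ten Boolean connectives that depend on both of their arguments, or one of $\lU,\lR,\lW,\lM$ (with either quantifier in CTL). The next result is due to Bordais, Neider and Roy~\cite[Theorem~10 and Section~3.3]{BNR24}.

\begin{theorem}\label{thm:all}
Fix any set of unary and binary operators that contains a binary operator $\circ$. Then $\LTL_\Learn$ and $\CTL_\Learn$ are $\NP$-hard for formulae over this set.
\end{theorem}

We first make $\circ$ act as a Boolean connective. Let $\gamma:=\prop$ if $\circ\in\{\lU,\lW\}$, and $\gamma:=\emptyset$ otherwise. For a letter $\alpha$, let $[\alpha]$ be the word $\alpha\cdot\gamma^\omega$ in the case of LTL. In the case of CTL, let it be the two-state Kripke structure whose only path from its single initial state spells this word. The \emph{value} of a formula on $\alpha$ is $1$ if $[\alpha]$ satisfies it, and $0$ otherwise.

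\begin{lemma}\label{lem:boolean}
There is a function $f\colon\{0,1\}^2\to\{0,1\}$, depending on both arguments, with the following property. If $\varphi$ and $\psi$ use no operator but $\circ$ and have values $x$ and $y$ on a letter, then $\varphi\circ\psi$ has value $f(x,y)$ on that letter.
\end{lemma}
\begin{proof}
For Boolean $\circ$, take its truth table. For temporal $\circ$, path quantifiers can be ignored, since exactly one path starts at each state. We have the usual expansion laws
\begin{align*}
\varphi\circ\psi&\equiv\psi\vee(\varphi\wedge\lX(\varphi\circ\psi)) &&\text{for }\circ\in\{\lU,\lW\},\\
\varphi\circ\psi&\equiv\psi\wedge(\varphi\vee\lX(\varphi\circ\psi)) &&\text{for }\circ\in\{\lR,\lM\}.
\end{align*}
In the first case, all propositions hold on $\gamma^\omega$ and $\psi$ implies $\varphi\circ\psi$, so all formulae built with $\circ$ hold on $\gamma^\omega$. The $\lX$-term is thus true on $[\alpha]$, and $f$ is disjunction. In the second case, all propositions fail on $\gamma^\omega$ and $\varphi\circ\psi$ implies $\psi$, so all these formulae fail on $\gamma^\omega$. The $\lX$-term is thus false, and $f$ is conjunction.
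\end{proof}

Since $f$ depends on both arguments, we can fix $b,c\in\{0,1\}$ such that $f(b,\cdot)$ and $g:=f(\cdot,c)$ are bijections of $\{0,1\}$. In particular, $g^2$ is the identity. Put $b_j:=g^j(b)$ for $j\in\{0,1\}$.

We reduce from exact cover by $3$-sets, which is $\NP$-hard~\cite[Problem SP2]{GJ79}: given a set $Z$ of $3k$ elements and a family $\T$ of $3$-element subsets of $Z$, do some $k$ members of $\T$ partition $Z$? Below, we identify a letter with its characteristic function $\prop\to\{0,1\}$.

\begin{definition}\label{def:all}
Let $\prop:=\{d\}\cup(\T\times\{0,1\})$, where $d$ is a new symbol, and let $B:=4k+1$. We define the following letters, each with a \emph{target} value.
\begin{itemize}
\item For $x\in\{0,1\}$, the letter $\alpha_x$ maps $d$ to $x$ and every other proposition to $c$. Its target is $x$.
\item For $j\in\{0,1\}$ and $z\in Z$, the letter $\beta_{j,z}$ is obtained from $\alpha_{b_j}$ by flipping all propositions $(T,j)$ with $z\in T$. Its target is $1-b_j$.
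\end{itemize}
For each of these letters $\alpha$, we put $[\alpha]$ in $\Pos$ if the target is $1$, and in $\Neg$ if it is $0$.
\end{definition}

\subsection{The easy direction}

\begin{lemma}\label{lem:all-easy}
If $T_1,\ldots,T_k\in\T$ partition $Z$, then there is a separating formula of size $B$ whose only operator is $\circ$.
\end{lemma}
\begin{proof}
Let $p_0,\ldots,p_{2k-1}$ be the list $(T_1,0),(T_1,1),\ldots,(T_k,0),(T_k,1)$, and put
\[
\theta_0:=d,\qquad \theta_{r+1}:=\theta_r\circ p_r\quad(0\leq r<2k).
\]
Then $\theta_{2k}$ has size $4k+1$. On $\alpha_x$, the value of $\theta_r$ is $g^r(x)$ by Lemma~\ref{lem:boolean}, so $\theta_{2k}$ has the target value $x$.

Now pass from $\alpha_{b_j}$ to $\beta_{j,z}$. Since $z$ lies in exactly one $T_i$, exactly one $p_r$ is flipped, and $r\equiv j\pmod 2$. The value of $\theta_r$ remains $g^r(b_j)=g^{r+j}(b)=b$. As $f(b,\cdot)$ is a bijection, the value of $\theta_{r+1}$ flips. Each later step applies the bijection $g$, so the value of $\theta_{2k}$ flips too, from $b_j$ to the target $1-b_j$.
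\end{proof}

\subsection{The hard direction}

\begin{lemma}\label{lem:all-hard}
If there is a separating formula $\varphi$ with $\Sz(\varphi)\leq B$, then $k$ members of $\T$ partition $Z$.
\end{lemma}
\begin{proof}
Item~2 of Lemma~\ref{lem:key}, applied to $[\alpha_0]$ and $[\alpha_1]$, gives $d\in\prop(\varphi)$. Applied to $[\alpha_{b_j}]$ and $[\beta_{j,z}]$ for each $z\in Z$, it shows that $\T_j:=\{T\mid(T,j)\in\prop(\varphi)\}$ covers $Z$, for both $j=0$ and $j=1$. By item~1, we have $1+|\T_0|+|\T_1|\leq 2k+1$. So one of the two families covers the $3k$ elements of $Z$ with at most $k$ triples. It then consists of exactly $k$ pairwise disjoint triples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The instance of Definition~\ref{def:all} is computable in polynomial time, and Lemmas~\ref{lem:all-easy} and~\ref{lem:all-hard} show that the reduction is correct.
\end{proof}

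\section{Conclusion}

The $\NP$-hardness of LTL and CTL learning follows from two facts: a small formula contains few propositions, and a formula can distinguish two labelings only through the propositions it contains. The choice of operators matters only when writing down a solution, and with exact covers one chain formula serves for all fourteen of them. As in~\cite{BNR23,BNR24}, the set of propositions is part of the input. Our argument gives nothing when this set is fixed, a case that Mascle, Fijalkow and Lagarde~\cite{MFL} treat in their setting by more involved methods.

\end{document}
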